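# Merging Root Individuals in Hypertableau Reasoning

Claude

*Autonomous unpublished manuscript*

## Abstract

When the hypertableau calculus of Motik, Shearer, and Horrocks finds that two of the root individuals it has introduced are equal, it may keep either one. We ask whether this choice matters. We first show that the calculus, as published, is not a decision procedure: it can accept an unsatisfiable Horn input, and it can run forever without merging any two root individuals. Two small changes yield a sound and complete calculus, whose behavior then depends on the choice of survivor. Keeping the individual with the *shorter name* gives the doubly exponential bound originally claimed. Keeping the *younger* individual makes every derivation for some input infinite. Keeping the *older* individual ensures termination, but the worst-case length of a branch is Ackermannian. Both lower bounds hold for every order of rule applications.

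## 1. Introduction

Description logics (DLs) with nominals, inverse roles, and number restrictions underlie the ontology language OWL. Their models need not be forests, so a calculus that builds a model must sometimes promote a node of a tree to a *root individual*, which can be connected to others arbitrarily. In the hypertableau calculus of Motik, Shearer, and Horrocks (2009), on which the reasoner HermiT is based, this is the task of the *NI*-rule. Each root individual has finitely many *slots* for promoted neighbors, and a new root individual is named after the slot that it fills.

Root individuals can also be merged, and the survivor of a merge may have unused slots. Merging can therefore renew the supply of names. Motik et al. exhibit an infinite derivation of this kind, which they call a caterpillar, and they exclude it by giving priority to the individuals of the input. All other merges of root individuals may go in either direction. Their Lemma 7 asserts that every branch of every derivation introduces at most doubly exponentially many individuals.

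In this paper, we determine how the direction of these merges affects the calculus. We find that the published termination and completeness lemmas are both false, for reasons that no choice of direction removes (Section 3). We correct these defects and prove that a branch of the revised calculus is infinite exactly when it contains an infinite chain of merges of root individuals. We then compare three natural policies (Section 4).

| Survivor of a merge | Longest branch in the worst case |
|---|---|
| shorter name | at most doubly exponential |
| older individual | finite, but Ackermannian |
| younger individual | infinite |

Keeping the older individual is perhaps the most obvious way to stop a caterpillar, and it does stop it. Yet with $O(k)$ axioms and $O(n)$ assertions, we can force a branch with more than $F_k(n)$ root individuals, where $F_k$ is the $k$-th fast-growing function. No ordering of the rule applications avoids this branch. In Section 5 we give conditions under which age is a safe criterion after all.

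Our results concern the published calculus and our revision of it. We make no claim about the behavior of any implementation.

## 2. Preliminaries

We recall the definitions of Motik et al. (2009), assuming the standard syntax and semantics of DLs. A *literal concept* is $\top$, an atomic concept, or a negated atomic concept. We regard $\top(s)$ as present in every ABox. The atom $\mathsf{ar}(S,s,t)$ is $S(s,t)$ if $S$ is an atomic role, and $R(t,s)$ if $S=R^-$. Certain atomic concepts $O_a$ are *nominal guards*.

**Definition 1** (HT-Clause). An *HT-clause* is an implication from a conjunction of atoms to a disjunction of atoms over a center variable $x$, branch variables $y_i$, and nominal variables $z_j$. Below, $A$ and $R$ are atomic, and $B$ is a literal concept without guards.

- Antecedent atoms have the form $A(x)$, $A(y_i)$, $A(z_j)$, $R(x,x)$, $R(x,y_i)$, or $R(y_i,x)$. In the antecedent, each $y_i$ occurs in a role atom and each $z_j$ in a guard atom.
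- Consequent atoms have the form $B(x)$, $B(y_i)$, $\geq h\,S.B(x)$, $R(x,x)$, $R(x,y_i)$, $R(y_i,x)$, $R(x,z_j)$, $R(z_j,x)$, $x\approx z_j$, or $y_i\approx y_j\,@^x_{\leq h\,S.B}$. The *annotation* after $@$ has no semantic effect.
- Annotated equalities occur in *blocks*. A block for $\leq h\,S.B$ has $h+1$ branch variables that occur nowhere else in the clause. It puts the atoms $\mathsf{ar}(S,x,y_i)$ into the antecedent, and the annotated equalities between all pairs of its variables into the consequent. It also puts the atoms $A(y_i)$ into the antecedent if $B=A$, and into the consequent if $B=\neg A$.

An *input* is a finite set $\mathcal C$ of HT-clauses together with a nonempty finite ABox of assertions $B(a)$, $R(a,b)$, $a\approx b$, and $a\not\approx b$, in which guards are allowed. Its individuals are *named*. The input is *Horn* if each consequent has at most one atom.

In examples, DL axioms stand for their usual clauses. For instance, $X\sqsubseteq\{o\}$ stands for $X(x)\wedge O_o(z)\to x\approx z$ together with the assertion $O_o(o)$, and $\top\sqsubseteq{\leq}1\,R.\neg A$ stands for
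$$R(x,y_1)\wedge R(x,y_2)\to A(y_1)\vee A(y_2)\vee y_1\approx y_2\,@^x_{\leq 1\,R.\neg A}.$$

**Definition 2** (The Calculus $\mathsf H$).

**Individuals.** A *root individual*, or *root*, is a string $u=a.\gamma_1\ldots\gamma_m$, where $a$ is named and each $\gamma_\ell$ is a *slot* $\langle S,B,i\rangle$. Its *length* is $|u|=m$. A *blockable individual* is a root followed by a nonempty string of integers, whose length is its *depth* $\mathsf{dep}$. The individual $s.i$ is a *successor* of $s$; predecessors, ancestors, descendants, and siblings are defined accordingly. A blockable individual is *foreign* to a root $u$ if it is not a successor of $u$. Two individuals are *adjacent* if they occur together in a role assertion.

**Merging.** To merge $s$ into $t$, first *prune* all assertions that mention a descendant of $s$, and then replace $s$ by $t$ in all assertions, including their annotations. If both are roots, record the *renaming* $s\mapsto t$. By $\|u\|$ we denote the last individual on the chain of renamings that starts at $u$.

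**Blocking.** The *label* of an individual is its set of atomic concepts. The *signature* of a blockable $s$ with predecessor $s'$ consists of the labels of $s$ and $s'$ and the sets of atomic roles from $s$ to $s'$ and from $s'$ to $s$. Fix a strict order $\prec$ that contains the ancestor relation. A blockable $s$ is *directly blocked* by a blockable $t$ if $t\prec s$, $t$ is not blocked, and their signatures coincide. It is *indirectly blocked* if its predecessor is blocked, and *blocked* in either case.

**Rules.** Equalities and inequalities are symmetric. No rule is applied to indirectly blocked individuals.

- *Hyp*-rule: If an instance of a clause has all its antecedent atoms in the ABox and none of its consequent atoms, branch on which consequent atom to add. Add $\bot$ if the consequent is empty.
- $\geq$-rule: Let $\geq h\,S.B(s)$ be in the ABox, with $s$ not blocked. *Witnesses* are individuals $u_1,\dots,u_h$, each unblocked or a successor of $s$, such that the ABox contains all $\mathsf{ar}(S,s,u_i)$, all $B(u_i)$, and all $u_i\not\approx u_j$ with $i<j$. If there are none, add these assertions for $h$ successors of $s$ not yet used on the branch.
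- $\approx$-rule: Given a possibly annotated $s\approx t$ with $s\neq t$, merge one individual into the other, unless the *NI*-rule applies to an equality between $s$ and $t$. Named individuals survive in preference to unnamed ones, roots to blockable individuals, and ancestors to descendants. Otherwise the direction is free.
- $\bot$-rule: Given $s\not\approx s$, or $A(s)$ and $\neg A(s)$, add $\bot$.
- *NI*-rule: Given $s\approx t\,@^u_{\leq h\,S.B}$, where $u$ is a root, $s$ is blockable and foreign to $u$, and $t$ is blockable, branch on $1\leq i\leq h$ and merge $s$ into $\|u.\langle S,B,i\rangle\|$. We say that the rule is applied *at* $u$. It applies even if $s=t$.

**Derivations.** A *derivation* is a tree of ABoxes that starts with the input ABox. A node is a leaf if it contains $\bot$ (a *clash*) or no rule applies to it. The children of any other node are all the outcomes of one arbitrarily chosen rule application.

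We use the fast-growing functions $F_0(n)=n+1$ and $F_{k+1}(n)=F_k^{\,n+1}(n)$, where the exponent denotes iteration. Thus $F_1(n)=2n+1$. Each $F_k$ is primitive recursive, whereas $n\mapsto F_n(n)$ eventually exceeds every primitive recursive function (see Schmitz, 2016).

## 3. Motivation and Overview

### 3.1 Three Problems with the Published Calculus

In the following examples, we apply the $\geq$-rule only when no other rule is applicable. The first two examples share these axioms:
$$X_0\sqsubseteq\{o\},\qquad X_1\sqsubseteq\exists R^-.X_0,\qquad X_2\sqsubseteq\exists R^-.X_1,\qquad P\sqsubseteq\exists N.X_2. \tag{1}$$
Expanding $\exists N.P$ at a root creates a path of blockable individuals $s_1,s_2,s_3,s_4$ in $P,X_2,X_1,X_0$, respectively. Then $s_4$ is merged into $o$, which leaves $R(o,s_3)$ and $R(s_3,s_2)$.

#### 3.1.1 The Caterpillar Returns

Extend (1) to a Horn input with the assertion $G_1(a)$ and the axioms
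$$\top\sqsubseteq{\leq}1\,R.\top,\quad G_1\sqsubseteq\exists N.G_2,\quad G_2\sqsubseteq X_1,\quad G_2\sqsubseteq\exists R.\mathsf{Self},\quad G_2\sqsubseteq\exists N.P. \tag{2}$$
Let $\gamma=\langle R,\top,1\rangle$. The successor of $a$ acquires an $R$-edge from $o$, and the *NI*-rule turns it into $o.\gamma$. Only $a$, $o$, and $u=\|o.\gamma\|$ are now present, and the ABox contains $G_2(u)$, $R(o,u)$, and $R(u,u)$. The name $u.\gamma$ is unused, and only $\exists N.P(u)$ lacks a witness.

Expand this assertion as above. The *NI*-rule at $o$ merges $s_3$ into $u$, and the *NI*-rule at $u$ then turns $s_2$ into $u.\gamma$. From $R(u,u)$ and $R(u,u.\gamma)$ we derive $u\approx u.\gamma$. Neither individual is named, so we may merge $u$ into $u.\gamma$, which prunes $s_1$. We are back in the previous situation with $u.\gamma$ in place of $u$, so the derivation can continue forever.

#### 3.1.2 Nontermination Without Merging Roots

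Extend (1) instead with the assertion $X_1(a)$ and the axioms
$$\top\sqsubseteq{\leq}1\,R.\neg A,\qquad X_2\sqsubseteq X_1,\qquad X_1\sqsubseteq\exists N.P. \tag{3}$$
Let $\gamma=\langle R,\neg A,1\rangle$ and $w_i=a.\gamma^i$. Suppose that $w_i$ has just appeared, with $X_1(w_i)$ but without $A(w_i)$. Expanding $\exists R^-.X_0(w_i)$ yields $R(o,w_i)$. We satisfy the at-most clause at $o$ by choosing $w_i\approx w_i$ and, if $i>0$, $A(w_{i-1})$.

Next, expand $\exists N.P(w_i)$, choosing trivial equalities in the at-most clause along the way. No individual on the new path is blocked. Indeed, the only other blockable individuals are successors of $w_0,\dots,w_{i-1}$ with label $\{P\}$, and these roots are in $A$ while $w_i$ is not.

Once $R(o,s_3)$ is present, apply the *Hyp*-rule to it and $R(o,w_i)$, and choose $s_3\approx w_i\,@^o_{\leq1\,R.\neg A}$. The *NI*-rule does not apply to this equality, because $w_i$ is not blockable. Hence the $\approx$-rule merges $s_3$ into $w_i$. The *NI*-rule at $w_i$ now turns $s_2$ into $w_{i+1}$, and the process repeats. No two roots are ever merged on this infinite branch.

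These two examples locate the error in Lemma 7 of Motik et al. Its proof bounds the distance of each root from the named individuals, and then counts the roots as if this also bounded the lengths of their names. In both examples the distances stay bounded while the names grow.

#### 3.1.3 Blocking Next to a Root

Consider the Horn input with the assertions $A(a)$, $A(b)$, and $R(o,b)$, and the axioms
$$\begin{gathered}A\sqsubseteq\exists N.P,\qquad P\sqsubseteq\exists U.A,\qquad \exists U^-.P\sqsubseteq\exists R^-.X_0,\\ X_0\sqsubseteq\{o\},\qquad \top\sqsubseteq{\leq}1\,R.\top,\qquad \mathsf{Dis}(N^-,U).\end{gathered} \tag{4}$$
This input is unsatisfiable. The individual $b$ has an $N$-neighbor in $P$, whose $U$-neighbor is an $R$-neighbor of $o$ and so equals $b$. This violates the disjointness axiom.

The calculus can nevertheless accept it. Create $N$-successors $t$ of $a$ and $s$ of $b$, with $t\prec s$. Expand $\exists U.A(t)$. The new individual acquires an $R$-edge from $o$ and is merged into $b$, which gives $U(t,b)$ without a clash. Only $\exists U.A(s)$ still lacks a witness. But $a$ and $b$ both have the label $\{A\}$, so $t$ blocks $s$, and we reach a clash-free leaf.

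Thus Lemma 6 of Motik et al. fails as well, and so does their Theorem 1. A copy of $t$ cannot stand in for $s$, because $b$ would be both its predecessor and its $U$-neighbor.

### 3.2 The Revised Calculus at a Glance

We first remove the two problems that do not involve merging roots.

**Definition 3** (The Calculus $\mathsf H^+$). The calculus $\mathsf H^+$ is obtained from $\mathsf H$ by two changes.

- (R1) The *NI*-rule no longer requires $t$ to be blockable.
- (R2) An individual can block directly, or be directly blocked, only if its predecessor is blockable.

The derivation of Section 3.1.1 remains possible in $\mathsf H^+$, so we must also decide which roots survive.

**Definition 4** (Merge Policies). Order the roots on a branch by their first appearance, starting with the named individuals in some fixed order. When the $\approx$-rule merges two roots,

- the *shortest* policy keeps one of minimal length;
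- the *oldest* policy keeps the earlier one; and
- the *youngest* policy keeps the later one, provided that both are unnamed.

All three policies respect the preference for named individuals.

Under the oldest policy, the occupant of a slot can be replaced only finitely often. Each replacement, however, may bring unused slots. The occupants of those slots can in turn be merged, one step at a time, through a long list of roots created in the meantime. Nesting this process $k$ times computes $F_k$.

### 3.3 Related Work

Nontermination caused by merging goes back to the yo-yo problem (Baader & Sattler, 2001). Horrocks and Sattler (2007) introduced the generation of new nominals. Their termination argument assigns levels to nominals and gives priority to lower levels, and their blocking condition forces a blocked node to have a blockable predecessor. Change (R2) carries that condition over to anywhere blocking. We recall a similar restriction in the source code of HermiT (Glimm et al., 2014), and we claim no originality for it.

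The *NI*-rule is due to Motik, Shearer, and Horrocks (2008, 2009). Our Lemmas 1–4 adapt their arguments, and Lemma 5 salvages their invariant relating levels to depths. A preference for short names occurs in the consequence-based calculus of Tena Cucala, Cuenca Grau, and Horrocks (2018), which orders each auxiliary nominal above its prefixes. Hoehndorf (2026) reports small ontologies on which implemented reasoners, including HermiT, answer incorrectly. The proof of Lemma 8 follows the usual pattern for bounding lexicographic descent (Figueira et al., 2011).

We know of no earlier counterexample to the termination of the published calculus, and of no earlier analysis of how its merge policy affects the length of derivations.

## 4. Analysis of the Revised Calculus

Fix an input with clauses $\mathcal C$ and $\nu$ named individuals. Let $\sigma$ be the number of atomic concepts and roles in $\mathcal C$, and let $d=4^\sigma+2$. Let $c$ be $2$ plus the sum of the numbers $h$ over the distinct restrictions $\geq h\,S.B$ and $\leq h\,S.B$ in $\mathcal C$. At most $c$ slots can be used at each root. Sections 4.1 and 4.2 concern $\mathsf H^+$, with arbitrary merge directions unless a policy is mentioned.

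### 4.1 Soundness and Completeness

**Lemma 1** (Shape). *The following hold throughout each derivation.*

1. *Of two distinct adjacent blockable individuals, one is the predecessor of the other.*
2. *If $s\approx t\,@^u_{\leq h\,S.B}$ is present, then so are $\mathsf{ar}(S,u,s)$ and $\mathsf{ar}(S,u,t)$.*
3. *Guards hold only for named individuals, and each unannotated equality has a named side.*
4. *The predecessor of a present blockable individual is present. A root that has appeared is present until it is merged, and never afterwards.*
5. *If a blockable $s$ is merged into a blockable $t$, then $t$ is a sibling, the predecessor, or the predecessor's predecessor of $s$.*

*Proof.* We use induction along a branch. Item 5 follows from Items 1–3 for the current ABox. The equality between $s$ and $t$ is annotated with some $u$ adjacent to both. If $u$ is a root, then $s$ and $t$ are successors of $u$, since the *NI*-rule does not apply. If $u$ is blockable, then each of $s,t$ is $u$, its predecessor, or one of its successors, and descendants are merged into ancestors.

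For Item 1, the *Hyp*-rule adds only loops, edges between adjacent individuals, and edges to named individuals. After pruning, a blockable $s$ is adjacent to no blockable individual except itself and its predecessor, so Item 5 shows that merging preserves Item 1.

Items 2 and 3 follow from the form of HT-clauses, since merging acts uniformly and replaces named individuals only by named ones. For Item 4, a blockable individual stays adjacent to its predecessor and is pruned when that predecessor disappears. Each root occurs in an assertion that mentions only roots, and such assertions are never pruned. Finally, the *NI*-rule never merges into a renamed individual. □

**Lemma 2** (Soundness). *If the input is satisfiable, then each derivation has a finite or infinite branch without a clash.*

*Proof.* Let $I$ be a model. Extend it to all roots by induction on length. If $u^I$ has finitely many $S$-neighbors in $B^I$, enumerate them as the interpretations of $u.\langle S,B,1\rangle, u.\langle S,B,2\rangle,\dots$. Interpret the remaining roots arbitrarily. Blockable individuals are interpreted when they are introduced.

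Call $s\approx t\,@^u_{\leq h\,S.B}$ *justified* if $s^I=t^I$, this element is an $S$-neighbor of $u^I$ in $B^I$, and $u^I\in(\leq h\,S.B)^I$. We follow a branch on which all assertions are true, all annotated equalities are justified, and all renamings relate individuals with equal interpretations.

The $\geq$- and $\approx$-rules clearly preserve these properties, and the $\bot$-rule is never applicable. For the *NI*-rule, justification gives $s^I=(u.\langle S,B,i\rangle)^I=\|u.\langle S,B,i\rangle\|^I$ for some $i\leq h$.

For the *Hyp*-rule, suppose that no unannotated consequent atom of the instance is true and no annotated one is justified. Then the variables of each block denote $S$-neighbors in $B^I$ of the center. The restriction of the block must fail at the center, for otherwise two of these neighbors would coincide and justify an equality. We can therefore reassign the variables of each block to distinct $S$-neighbors in $B^I$. These variables occur nowhere else, so the new assignment falsifies the clause in $I$, a contradiction. □

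**Lemma 3** (Completeness). *If a derivation has a clash-free leaf $\mathcal A$, then the input is satisfiable.*

*Proof.* For $s$ not indirectly blocked, let $\beta(s)$ be $s$ if $s$ is not blocked, and a fixed blocker of $s$ otherwise. The domain of $I$ consists of the sequences $p=(s_0,\dots,s_m)$ of individuals of $\mathcal A$ in which $s_0$ is a root and each $s_{i+1}$ is a successor of $\beta(s_i)$. Let $\pi(p)=\beta(s_m)$, and identify each root with its one-element sequence. We interpret the atomic symbols as follows, and no other role edges exist.

- An element $p$ has the atomic concepts and the loops of $\pi(p)$.
- The roles between a root $u$ and an element $p$, in either direction, are those between $u$ and $\pi(p)$.
- The roles between a nonroot $p$ and its child $(p,s)$ are those between $\pi(p)$ and $s$.

For each $p$, we define a map $\eta_p$ into the individuals of $\mathcal A$. If $p$ is a root, let $\eta_p=\pi$. Otherwise, $\eta_p$ fixes the roots, and it sends $p$ to $\pi(p)$, each child $(p,s)$ to $s$, and the parent of $p$ to the predecessor of $\pi(p)$. By (R2), this predecessor is a root exactly when the parent of $p$ is, and then the two coincide. Hence $\eta_p$ is well defined, and it is injective for nonroot $p$.

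In both cases, $\eta_p$ is defined on all elements adjacent to $p$, and its values are not indirectly blocked. By equality of signatures, it preserves and reflects atomic concepts and the roles between $p$ and any element of its domain. Since the $\bot$-rule does not apply, $B(\eta_p(q))\in\mathcal A$ implies $q\in B^I$ for each literal concept $B$.

Consider an assignment that satisfies the antecedent of a clause and maps $x$ to $p$. It maps nominal variables to roots, by Lemma 1(3). Composing it with $\eta_p$ matches the antecedent in $\mathcal A$, so some consequent atom of the resulting instance belongs to $\mathcal A$. If this is a literal concept atom or a role atom, the corresponding atom is true in $I$. Two cases remain.

*The atom is $\geq h\,S.B(\pi(p))$.* As $\pi(p)$ is not blocked, the assertion has witnesses, which are distinct because the $\bot$-rule does not apply. They lie in the image of $\eta_p$. For nonroot $p$, this follows from Lemma 1(1). For a root $p$, the witnesses are unblocked by (R2), and each unblocked individual is the image of the sequence formed by its ancestors and itself. Preimages of the witnesses show that $p\in(\geq h\,S.B)^I$.

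*The atom is an equality.* Neither the $\approx$-rule nor the *NI*-rule applies, so both sides are the same individual $t$. If $p$ is not a root, we conclude by injectivity. If $p$ is a root, then $t$ is a root or a successor of $p$, since otherwise the equality would be annotated and the *NI*-rule would apply. By (R2), $t$ blocks no individual, so it has a unique preimage under $\pi$.

Thus $I\models\mathcal C$. Finally, interpret each named $a$ as $\|a\|$. Input assertions are never pruned, so they occur in $\mathcal A$ in renamed form and are true in $I$. □

### 4.2 Termination and Upper Bounds

**Lemma 4** (Blockable Individuals). *On each branch, all individuals have depth at most $d$, and each root together with its descendants accounts for at most $c^{d+1}$ individuals. A branch with finitely many roots is finite, and its length is polynomial in the size of $\mathcal C$ and the number of its individuals.*

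*Proof.* Labels of blockable individuals, and edges between them, use only symbols of $\mathcal C$. Hence individuals of depth at least two have at most $4^\sigma$ signatures. If $s$ is not blocked, then $s$ and its ancestors of depth at least two have distinct signatures, so $\mathsf{dep}(s)\leq4^\sigma+1$. This gives the depth bound.

After the $\geq$-rule is applied to an assertion about $s$, the assertion has witnesses for as long as $s$ is present and unblocked. Indeed, by Lemma 1(5), merging keeps each witness among the roots, $s$, the predecessor of $s$, and the successors of $s$. A witness is pruned only if $s$ disappears too. Thus $s$ receives at most $c$ successors in total.

Finally, each merge removes an individual for good. Between merges, each step adds an assertion, and polynomially many assertions are possible. □

We assign to each present root a *rank* $\rho$, which can decrease along a branch. Named individuals have rank $0$. When the *NI*-rule at $u$ merges an individual into $v$, the rank of $v$ becomes $\min(\rho(v),\rho(u)+1)$, where $\rho(v)=\infty$ if $v$ is new. When two roots are merged, the survivor takes the smaller rank.

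**Lemma 5** (Ranks). *If a root $u$ is adjacent to a blockable individual $s$ foreign to it, then $\rho(u)+\mathsf{dep}(s)\leq d$. Consequently, the NI-rule is applied only at roots of rank less than $d$, and all ranks are at most $d$.*

*Proof.* Ranks never increase, so it suffices to examine the steps that create such a pair $u,s$. The $\geq$-rule creates none. The *Hyp*-rule creates one only if $u$ is named, and then Lemma 4 applies. We consider the three kinds of merges.

*A root $v$ is merged into $u$.* Then $s$ was adjacent to $v$ and was not pruned, so it was foreign to $v$. The new rank of $u$ is at most $\rho(v)$.

*A blockable $t$ is merged into $s$.* Then $t$ was adjacent to $u$, and $\mathsf{dep}(s)\leq\mathsf{dep}(t)$ by Lemma 1(5). Moreover, $t$ was foreign to $u$, since otherwise $s$ would be a sibling of $t$ and so a successor of $u$.

*A blockable $t$ is merged into $u$.* Then $s$ is the predecessor of $t$. Hence $t$ has depth at least two and is foreign to every root. There are three possibilities.

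- The merge is due to the *NI*-rule at some $w$. Then $w$ was adjacent to $t$, so $\rho(u)+\mathsf{dep}(s)\leq\rho(w)+1+\mathsf{dep}(t)-1\leq d$.
- It is due to the $\approx$-rule and an unannotated equality. Then $u$ is named.
- It is due to the $\approx$-rule and an equality annotated with some $w$. By (R1) and the precedence of the *NI*-rule, $w$ is blockable. It is adjacent to both $t$ and $u$, so it is $s$, $t$, or a successor of $t$. In each case, $w$ is foreign to $u$ and $\mathsf{dep}(s)\leq\mathsf{dep}(w)$. The induction hypothesis for $u,w$ gives the claim.

The consequences follow from Lemma 1(2), since blockable individuals have depth at least one. □

We can now show that caterpillars are the only remaining obstacle to termination.

**Lemma 6** (Caterpillars). *A branch is infinite if and only if it contains an infinite chain of renamings $v_1\mapsto v_2\mapsto\cdots$. If all chains have at most $L$ members, then at most $\nu(cL+1)^d$ roots appear.*

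*Proof.* Let $W_k$ be the set of roots that have rank at most $k$ at some point. The members of $W_0$ are named. By induction along the branch, each member of $W_{k+1}$ is named or lies on the chain that starts at $u.\gamma$, for some $u\in W_k$ and some slot $\gamma$.

If all chains are finite, then so is each $W_k$. By Lemma 5, $W_d$ contains all roots, so the branch is finite by Lemma 4. Conversely, an infinite chain requires infinitely many steps. The bound follows from $|W_{k+1}|\leq\nu+cL|W_k|$. □

**Lemma 7** (Shortest Policy). *Under the shortest policy, at most $\nu c^{2d+2}$ individuals appear on each branch.*

*Proof.* We claim that $|v|\leq\rho(v)$ for each present root $v$. Renamings do not increase length, so the target of the *NI*-rule at $u$ has length at most $|u|+1\leq\rho(u)+1$. When two roots are merged, the survivor has both the smaller length and the smaller rank. By Lemma 5, all roots thus have length at most $d$, so there are at most $\nu c^{d+1}$ of them. Lemma 4 completes the proof. □

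**Lemma 8** (Oldest Policy). *Under the oldest policy, at most $F_{d+1}(c\nu)$ roots appear on each branch.*

*Proof.* An *event of rank $k$* is an application of the *NI*-rule at a root of rank $k$ that lowers the rank of its target. Every introduction of a root is an event. The *weight* at a point of the branch is $c$ times the number of roots that have appeared so far.

Consider a finite segment of the branch in which all events have rank at least $k$. Let $x$ and $x'$ be its initial and final weights. We show by downward induction on $k$ that
$$x'+c\leq F_{d-k+1}(x).$$
For $k=d$, there are no events by Lemma 5, and $x+c\leq2x+1=F_1(x)$.

Let $k<d$. Every root that has rank at most $k$ during the segment appeared before the segment began. Indeed, the events of the segment assign only ranks above $k$, and a merge passes a rank only to an older root.

Furthermore, after an event of rank $k$ at $u$ with slot $\gamma$, the rank of $\|u.\gamma\|$ remains at most $k+1$. The same $u$ and $\gamma$ therefore cause no second event of rank $k$. Hence the segment has at most $x$ such events.

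These events cut the segment into at most $x+1$ pieces, to which the induction hypothesis applies. Each event adds at most $c$ to the weight. Thus $x'+c\leq F_{d-k}^{\,x+1}(x)=F_{d-k+1}(x)$. The case $k=0$ covers every finite prefix of the branch. □

### 4.3 Lower Bounds for Every Order of Rule Applications

The results of this subsection hold for both $\mathsf H$ and $\mathsf H^+$, and for every order $\prec$. Given an arbitrary derivation, we select a long branch in it.

For $k,n\geq1$, take the following axioms, where $0\leq i<k$ and $0\leq j\leq k$:
$$X_0\sqsubseteq\{o\},\qquad X_{i+1}\sqsubseteq\exists R^-.X_i, \tag{5}$$
$$\top\sqsubseteq{\leq}2\,R.\neg A, \tag{6}$$
$$E\sqsubseteq\exists N.D,\qquad D\sqsubseteq A\sqcup Y_0\sqcup\dots\sqcup Y_k, \tag{7}$$
$$Y_j\sqsubseteq\exists Q^-.X_j, \tag{8}$$
$$\top\sqsubseteq\forall Q.E\sqcup{\leq}1\,M^-.D,\qquad\mathsf{Ref}(M), \tag{9}$$
$$Y_j\sqcap E\sqsubseteq\exists R^-.X_j. \tag{10}$$
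The clause for the first axiom in (9) is
$$Q(x,y_0)\wedge M(y_1,x)\wedge D(y_1)\wedge M(y_2,x)\wedge D(y_2)\to E(y_0)\vee y_1\approx y_2\,@^x_{\leq1\,M^-.D}.$$
The named individuals are $o',o,a_1,\dots,a_n$, from oldest to youngest. The ABox puts all of them into $D$ and $A$, links each to the next by $N$, and contains $E(a_n)$. Adding $N\sqsubseteq M$ gives the input $\mathcal K^{\leftarrow}_{k,n}$, and adding $N^-\sqsubseteq M$ instead gives $\mathcal K^{\rightarrow}_{k,n}$.

The present roots, ordered by age, form the *list*. The *partner* of a root is the previous member of the list in $\mathcal K^{\leftarrow}_{k,n}$, and the next member in $\mathcal K^{\rightarrow}_{k,n}$. We call an ABox *settled* if it contains only roots and satisfies the following conditions.

- An $N$-edge leads from each root to the next. All other $N$-edges are loops, and none leaves the last root. Each $M$-edge is a loop or leads to a root from its partner.
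- Each root is in $D$ and in one of $A,Y_0,\dots,Y_k$. The last root is in $E$, as is each root that is in some $Y_j$ or has an incoming $Q$-edge. Only $o$ is in $X_0$.
- Each at-least assertion that is present, or that a clause derives in one step, has a witness, except for $\exists N.D$ at the last root.
- All equalities have the form $s\approx s$.

The input ABox is settled. Let $\gamma_i=\langle R,\neg A,i\rangle$ for $i=1,2$. A root $u$ is *spare* if neither $u.\gamma_1$ nor $u.\gamma_2$ has appeared. We define *pointers* by $u_0=o$ and, whenever $u_j.\gamma_1$ has appeared, $u_{j+1}=\|u_j.\gamma_1\|$. Consider two operations on the list, for $j\leq k$.

- $\mathsf{Append}(j,i)$ adds $u_j.\gamma_i$ at the end. It is *legal* if $u_j$ is defined, is not last, and has a partner, and $u_j.\gamma_i$ has not appeared.
- $\mathsf{Move}(j)$, for $j\geq1$, merges $u_j$ and its partner, so that the survivor becomes $u_j$, and then performs $\mathsf{Append}(j,1)$. It is *legal* if the two merged roots are defined, are not last, and differ from $u_0,\dots,u_{j-1}$, and the subsequent $\mathsf{Append}$ is legal.

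**Lemma 9** (Simulation). *In any derivation, let a node be labeled with a settled ABox. For each legal operation, some node below it is labeled with a settled ABox whose list and renamings result from that operation.*

*Proof.* We descend through the derivation, making the following default choices whenever it applies the *Hyp*-rule.

- In (6), if some branch variable is matched to a root, choose $A$ for that root. Otherwise choose a trivial equality. This will be possible because no individual will have $R$-edges to two blockable individuals.
- In (9), if $y_1$ and $y_2$ are matched to the same individual, choose the trivial equality.
- In (7), choose $A$ for an individual of depth two.

Let $j$ be the index of the operation, and let $w$ be the last root. The branch passes through four stages.

*Stage 1.* The $\geq$-rule creates a successor $s$ of $w$ in $D$. When (7) is applied to $s$, choose $Y_j(s)$.

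*Stage 2.* Axioms (8) and (5) create a path $p_j,\dots,p_0$ of descendants of $s$, with the assertions $X_\ell(p_\ell)$, $Q(p_j,s)$, and $R(p_{\ell-1},p_\ell)$. Then $p_0$ is merged into $o=u_0$.

Suppose that $p_{\ell-1}$ has been merged into $u_{\ell-1}$, where $\ell\leq j$. We never choose $A(p_\ell)$. Hence (6) supplies $p_\ell\approx p_\ell$ annotated with $u_{\ell-1}$, either now or through an equality derived before that merge. When the *NI*-rule is applied to it, choose $\gamma_1$, which merges $p_\ell$ into $u_\ell$. The stage ends with $Q(u_j,s)$.

*Stage 3.* Eventually, (9) is applied with $x=u_j$, $y_0=s$, and $y_1,y_2$ matched to $u_j$ and its partner. These two are the only individuals in $D$ with an $M$-edge to $u_j$. For $\mathsf{Append}$, choose $E(s)$.

For $\mathsf{Move}$, choose the equality. The two roots are then merged, and nothing is pruned because neither is $w$. The survivor inherits the $Q$-edge to $s$ and has a partner of its own, so (9) is eventually applied to this new pair. This time choose $E(s)$.

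*Stage 4.* Axioms (10) and (5) create a second path below $s$. It collapses as in Stage 2 and leaves $R(u_j,s)$. Now (6) supplies $s\approx s$ annotated with $u_j$. As $u_j\neq w$, the *NI*-rule applies, and we choose the slot required by the operation. This turns $s$ into the new last root.

During Stage 4, axiom (7) may give $s$ an $N$-successor. By our default choice, that successor triggers no further expansion, and it is pruned at the end of the stage.

At each point, the next step described above is applicable, possibly after *Hyp*-rule applications that enable it. In particular, blocking never intervenes, because the blockable individuals present have distinct labels. No clash can arise. Every other applicable step either creates the $N$-successor just mentioned or is a *Hyp*-rule application that is deterministic or covered by the defaults. Only finitely many such steps can occur in succession. Thus every order of rule applications passes through all four stages.

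The *NI*-rule is used only on equalities $t\approx t$ with $t$ blockable, so (R1) makes no difference. Finally, the resulting ABox is settled. The collapsed paths supply root witnesses for (5), (8), and (10), and merging two consecutive members of the list preserves all the conditions. □

**Lemma 10** (Lower Bounds).

1. *Under the youngest policy, every derivation for $\mathcal K^{\rightarrow}_{1,1}$ is infinite.*
2. *Under the oldest policy, every derivation for $\mathcal K^{\leftarrow}_{k,2n+2}$ contains an ABox with more than $F_k(n)$ roots.*

*Proof.* By Lemma 9, it suffices to give sequences of legal operations.

(Claim 1) After $\mathsf{Append}(0,1)$, $\mathsf{Append}(0,2)$, and $\mathsf{Append}(1,1)$, the list ends with $u_1$ and two spare roots, all unnamed. Now $\mathsf{Move}(1)$ is legal: it merges $u_1$ into the first of these spare roots and appends another one. The list again ends with $u_1$ and two spare roots, so we can repeat $\mathsf{Move}(1)$ forever.

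(Claim 2) Let $f_1(q)=2q+1$ and $f_{r+1}(q)=f_r^{\,q}(1)$. For $1\leq j\leq k$, we define a sequence $\mathsf{Run}(j,q)$ of operations with the following specification.

- Initially, the list ends with $q$ spare roots, then $u_j$, and then one spare root. The pointers $u_0,\dots,u_{j-1}$ precede this suffix.
- Finally, the list ends with $f_{k-j+1}(q)$ spare roots, all located after $u_j$. The roots before the original suffix, and their slots, are unaffected.

The sequence consists of $q$ iterations. After $t$ iterations, $q-t$ spare roots immediately precede $u_j$, and the list ends with $x_t$ spare roots located after $u_j$. Initially $x_0=1$.

An iteration starts with $\mathsf{Move}(j)$ and $\mathsf{Append}(j,2)$. Both are legal, because the partner of $u_j$ is spare and, being older, survives. The list now ends with $x_t$ spare roots, the new $u_{j+1}$, and one more spare root.

If $j=k$, the iteration ends here. Both new roots are spare, so $x_{t+1}=x_t+2$ and $x_q=f_1(q)$. If $j<k$, the iteration continues with $\mathsf{Run}(j+1,x_t)$, whose precondition holds. Then $x_{t+1}=f_{k-j}(x_t)$, so $x_q=f_{k-j+1}(q)$.

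On $\mathcal K^{\leftarrow}_{k,2n+2}$, perform $\mathsf{Append}(0,1)$, $\mathsf{Append}(0,2)$, and $\mathsf{Run}(1,2n+2)$, with the $a_i$ as the initial spare roots. This produces at least $f_k(2n+2)$ roots.

It remains to compare $f_k$ with $F_k$. Each $f_r$ is increasing and satisfies $f_r(q)\geq2q+1$. We show that $f_r(2n+2)\geq2F_r(n)+2$ for all $n$, by induction on $r$. For $r=1$, this reads $4n+5\geq4n+4$. For the induction step,
$$f_{r+1}(2n+2)=f_r^{\,n+1}\bigl(f_r^{\,n+1}(1)\bigr)\geq f_r^{\,n+1}(2n+2)\geq2F_r^{\,n+1}(n)+2=2F_{r+1}(n)+2.$$
Taking $r=k$ proves the claim. □

The following theorem collects our results.

**Theorem 1.** *For arbitrary merge directions, $\mathsf H^+$ is sound and complete in the sense of Lemmas 2 and 3, and a branch is infinite exactly when it contains an infinite chain of renamings. Furthermore:*

1. *Under the shortest policy, $\mathsf H^+$ decides the satisfiability of inputs, and each branch introduces at most $\nu c^{2d+2}$ individuals.*
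2. *Under the oldest policy, $\mathsf H^+$ decides the satisfiability of inputs, and each branch introduces at most $F_{d+1}(c\nu)$ roots. For each $k\geq1$, there is a clause set with $O(k)$ atoms such that, for each $n\geq1$ and some ABox with $O(n)$ assertions, every derivation has a branch with more than $F_k(n)$ roots.*
3. *Under the youngest policy, there is an input on which every derivation is infinite.*

*The lower bounds in Items 2 and 3 also hold for $\mathsf H$.*

*Proof.* The opening claims are Lemmas 2, 3, and 6. Under the first two policies, all branches are finite by Lemmas 4, 7, and 8, so all derivations are finite by König's lemma. By Lemmas 2 and 3, a finite derivation has a clash-free leaf exactly when the input is satisfiable. The bounds are given by Lemmas 7, 8, and 10. □

For the clausification of a normalized $\mathcal{ALCHOIQ}^+$ knowledge base, $c$ and $d$ are at most exponential in its size, even with numbers coded in binary. Item 1 thus restores the doubly exponential bound claimed by Motik et al. For a fixed clause set, this bound is linear in the number of named individuals. Under the oldest policy, in contrast, fixed clause sets reach every finite level of the fast-growing hierarchy.

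## 5. Discussion

### 5.1 When Age Is Safe

A feature of hypertableau reasoning is that it needs no *choose*-rule. Our construction exploits this: axiom (6) promotes an individual, which can later be put into $A$ and then ceases to count against the restriction. The Ackermannian behavior disappears if promotions are irrevocable and expansion is delayed.

**Proposition 1.** *Suppose that each clause with an annotated equality is the translation of an axiom $A_1\sqcap\dots\sqcap A_m\sqsubseteq{\leq}h\,S.A$, where each $A_i$ is atomic and $A$ is atomic or $\top$. Suppose also that the $\geq$-rule is applied only when no other rule is applicable. Under the oldest policy, each branch of $\mathsf H^+$ then has at most $\nu(\nu c^{2d+3}+1)^d$ roots.*

*Proof.* Each present unnamed root $v$ has a *support*: a present root $u$ with $\rho(u)<\rho(v)$ such that, for one of these axioms, the ABox contains all $A_i(u)$, $\mathsf{ar}(S,u,v)$, and $A(v)$. The *NI*-rule provides a support whenever it lowers a rank. When two unnamed roots are merged, the survivor uses the support of the one with the smaller rank.

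When the $\geq$-rule is applied, no other rule is applicable. A root then supports at most $h$ roots for each restriction $\leq h\,S.A$, and so at most $c$ in total. By Lemmas 4 and 5, at most $L=\nu c^{2d+2}$ individuals are present after this step. No other rule increases the number of individuals present, so this bound always holds.

Under the oldest policy, all members of a chain of renamings are present just before the first one is merged. Each chain therefore has at most $L$ members, and Lemma 6 applies. □

### 5.2 The Scope of the Lower Bounds

Our lower bounds concern the longest branch of a derivation, which is the quantity bounded in the original termination lemma. The inputs of Section 4.3 are satisfiable and also have short successful branches. We do not know whether the oldest policy can make every refutation of an unsatisfiable input nonelementary. Nor do the bounds reflect the difficulty of the reasoning problem, since the shortest policy handles the same inputs within the doubly exponential bound.

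## 6. Conclusion

We have shown that the published hypertableau calculus can both accept unsatisfiable inputs and fail to terminate when nominals, inverse roles, and number restrictions interact. Three local changes repair it: removing one precondition of the *NI*-rule, excluding successors of roots from blocking, and merging roots toward shorter names. The form of the last change matters. Preferring older roots also gives a decision procedure, but no primitive recursive function bounds the length of its branches, whatever the order in which its rules are applied.
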